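# A short proof of the sensitivity bound for differentially private contact tracing

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact tracing app reports a risk score that depends on the private scores of a user's contacts. To release it with differential privacy, one must bound the influence of a single contact. Romijnders, Louizos, Asano and Welling showed that, for Factorised Neighbors inference, this influence is at most $p_1\gamma_u$, the transmission probability times the clipping bound. Their proof expands the score over disease histories and takes several pages. We prove the same theorem in one paragraph, directly from the definitions. The score is an affine function of the probability that the contact transmits. This function maps $[0,1]$ into $[0,1]$, so its slope is at most one in absolute value. The argument gives the same bound when the day of the contact is also private.

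## 1 Introduction

Contact tracing can direct tests to people who are likely to be infectious. In its decentralized form, each phone computes a risk score from the scores sent by recent contacts. This creates a privacy problem: someone who meets only one other person can watch their own score and deduce the score of that person (Romijnders et al., 2024a).

Differentially private Neural Augmentation (DNA; Romijnders et al., 2024b) defends against this attack by adding Gaussian noise to the final prediction. The noise level is set by the main theorem of that paper, which says that one message changes the statistical prediction by at most $p_1\gamma_u$. This holds however many other contacts there are, and whichever days they fall on. The original proof derives an explicit formula for the dependence on one message and then bounds its coefficients. We show that the formula is not needed.

This note makes two contributions:

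- We give a one-paragraph proof of the sensitivity theorem, with the same hypotheses and the same constant. It uses no lemma and no cited result.
- We deduce that the constant does not grow if the day of the contact, or the existence of the contact, must also be hidden.

## 2 Related work

Three areas are relevant: statistical contact tracing, sensitivity analysis of Bayesian networks, and the noisy-OR model.

The disease model follows Herbrich et al. (2020). Factorised Neighbors (FN) inference is due to Rosen-Zvi et al. (2005), and Romijnders et al. (2023) applied it to this model. Romijnders et al. (2024a) obtained differential privacy (DP) by adding noise to the product of each day's messages. The closest work is Romijnders et al. (2024b). Theorem 1 below is theirs, and their Appendix A.3 is the only earlier proof of it that we know. Their calculation ends in an expression that is affine in the message, and their proof sketch appeals to a convex combination.

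In a Bayesian network, the probability of an event is affine in any single parameter (Castillo et al., 1997; Coupé & van der Gaag, 1998; Chan & Darwiche, 2002, Section 2.1). We borrow this classical idea and verify the case we need directly. Applied to the message as a parameter in $[0,1]$, it gives only the bound $\gamma_u$. The factor $p_1$ requires a different parameter.

That parameter is suggested by the usual reading of a noisy-OR, in which each cause acts through its own link that may fail (Pearl, 1988). Sensitivity to noisy-OR parameters has also been studied outside privacy, for example by Kaemingk (2021). Our contribution is to notice that these standard ideas replace the whole calculation in the original proof.

## 3 Method

We first recall the model and the inference function of Romijnders et al. (2024b), and then prove the theorem.

### 3.1 Statistical model

On each day $t=1,\dots,T$, a user is in a state $z_t\in\{S,E,I,R\}$: Susceptible, Exposed, Infected or Recovered. The model has parameters $p_0,p_1,g,h\in(0,1)$. The user has $C$ contacts. Contact $i$ takes place on day $t_i\in\{1,\dots,T-1\}$, and $y_i\in\{0,1\}$ indicates whether the other person is in state $I$ on that day.

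Given $y=(y_1,\dots,y_C)$, the states form a Markov chain with initial distribution $\pi=(1-p_0,\,p_0,\,0,\,0)$. The transition matrix from day $t$ to day $t+1$ is

$$
A_t=\begin{pmatrix}\psi_t&1-\psi_t&0&0\\0&1-g&g&0\\0&0&1-h&h\\0&0&0&1\end{pmatrix},
\qquad
\psi_t=(1-p_0)\prod_{i:\,t_i=t}(1-p_1)^{y_i}.
\tag{1}
$$

### 3.2 Statistical messages

Contact $i$ sends a message $\mu_i\in[0,1]$, which is its belief that $y_i=1$. The user's dataset is $D=\{(\mu_i,t_i)\}_{i=1}^C$. As in the original paper, each meeting counts as a separate contact.

FN averages over a factorised belief, under which the $y_i$ are independent and $\mathbb E[y_i]=\mu_i$. Its output is the probability of being infected on the last day:

$$
F(D)=\sum_{z_{1:T-1}}\mathbb E\big[p(z_T=I,\,z_{1:T-1}\mid y)\big]
=\mathbb E\big[\pi A_1A_2\cdots A_{T-1}\,e_I\big],
\tag{2}
$$

where $e_I=(0,0,1,0)^\top$. The first expression is the definition of $F$ in Romijnders et al. (2024b, Appendix A.3). The second is the same sum written as a matrix product.

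### 3.3 Differential privacy

Two datasets are *adjacent* if they differ only in the value of one message. By relabeling, we take this to be $\mu_1$, replaced by $\mu_1'$. The *sensitivity* of a real function $f$ is the supremum of $|f(D)-f(D')|$ over adjacent $D,D'$. A randomized algorithm $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(D)\in B]\le e^\varepsilon\Pr[M(D')\in B]+\delta$ for all adjacent $D,D'$ and all measurable sets $B$.

**Theorem 1** (Romijnders et al., 2024b, Theorem 1). *Suppose that all messages lie in $[0,\gamma_u]$, where $\gamma_u\le1$. For any window length, any number of contacts on any days, and any adjacent datasets $D,D'$,*

$$
|F(D)-F(D')|\le p_1|\mu_1-\mu_1'|\le p_1\gamma_u .
$$

*Proof:* The variable $y_1$ enters the matrix product in Equation 2 only through the factor $(1-p_1)^{y_1}=1-p_1y_1$ of $\psi_{t_1}$. Replace this factor by $1-x$ and call the resulting expectation $H(x)$. It is an expectation over $y_2,\dots,y_C$ alone, so $H$ is the same function for $D$ and $D'$. Only the matrix $A_{t_1}$ depends on $x$, and it does so affinely, so $H$ is affine. For $x\in[0,1]$ all the matrices are still stochastic, so $H(x)\in[0,1]$. The slope $H(1)-H(0)$ therefore has absolute value at most $1$. Since $y_1$ is independent of the other $y_i$ and $H$ is affine,

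$$
F(D)=\mathbb E\big[H(p_1y_1)\big]=H(p_1\mu_1).
\tag{3}
$$

Likewise $F(D')=H(p_1\mu_1')$, and so $|F(D)-F(D')|\le|p_1\mu_1-p_1\mu_1'|\le p_1\gamma_u$. $\square$

**Comparison with the original proof.** The original proof starts from a lemma that evaluates the expected noisy-OR. It cuts the sum over histories at the day of the contact and distinguishes cases for the states on that day and the next. It then collects the terms into four constants $K_0,K_1,K_S,K_E$, which a second lemma bounds. In effect, it computes the slope of $H$ to be

$$
K_1(K_E-K_S)(1-p_0)\prod_{i\ne1:\,t_i=t_1}(1-p_1\mu_i).
$$

We bound this slope without computing it, by evaluating $H$ at $x=1$. No actual message reaches that point, which would require $\mu_1=1/p_1$. It nevertheless describes a valid Markov chain, in which the contact transmits with certainty. Hence $H(1)$ is a probability, and nothing more about it is needed.

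The original paper treats the contact days as public. For $F$, this assumption can be dropped.

**Corollary 2.** *For messages in $[0,\gamma_u]$, the bound $|F(D)-F(D')|\le p_1\gamma_u$ also holds if $D'$ is obtained from $D$ by deleting $(\mu_1,t_1)$ or by replacing it with any other pair $(\mu_1',t_1')$.*

*Proof:* The number $a=H(0)$ is the value of $F$ with contact 1 deleted, so it depends on neither $\mu_1$ nor $t_1$. By Equation 3 and $H(1)\in[0,1]$,

$$
F(D)-a=p_1\mu_1\big(H(1)-a\big)\in\big[-p_1\gamma_u\,a,\ \ p_1\gamma_u(1-a)\big].
$$

This interval has length $p_1\gamma_u$, contains $0$, and is the same for every pair $(\mu_1,t_1)$. $\square$

## 4 Neural augmentation

For completeness, we recall how Theorem 1 yields the privacy of DNA. This step is unchanged from Romijnders et al. (2024b) and uses adjacency as defined in Section 3.3. For $C\ge1$, the learned correction is

$$
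G(D)=G_2\Big(\frac1C\sum_{i=1}^C G_1(\mu_i,t_i)\Big),
$$

where $G_1$ and $G_2$ are 1-Lipschitz in the Euclidean norm and $G_2$ is real-valued. DNA clips the messages to $[0,\gamma_u]$, computes $F+p_1G$, adds $\mathcal N(0,\sigma^2)$ noise, and clips the result to $[0,\gamma_u]$.

The noise is calibrated by the following result (Balle & Wang, 2018, Lemma 7 and Theorem 8). Let $\Phi$ be the standard normal distribution function. Adding $\mathcal N(0,\sigma^2)$ noise to a function of sensitivity at most $\Delta>0$ is $(\varepsilon,\delta)$-DP whenever

$$
\Phi\Big(\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big)-e^\varepsilon\,\Phi\Big(-\frac{\Delta}{2\sigma}-\frac{\varepsilon\sigma}{\Delta}\Big)\le\delta .
\tag{4}
$$

**Corollary 3.** *If $\sigma$ satisfies Equation 4 with $\Delta=p_1\gamma_u(1+1/C)$, then DNA is $(\varepsilon,\delta)$-DP.*

*Proof:* Changing one clipped message moves one term of the sum in $G$ by at most $\gamma_u$, and so moves $G$ by at most $\gamma_u/C$. By Theorem 1, $F+p_1G$ then has sensitivity at most $\Delta$, and its noisy value is $(\varepsilon,\delta)$-DP. Every event about the clipped output is an event about this noisy value, so clipping preserves the guarantee. $\square$

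## 5 Sharpness and scope

One example shows the limits of Theorem 1. Take $T\ge3$ and a single contact, on day $T-2$.

**The constant.** Among the histories that end in $I$, only one has a probability that depends on the message. It stays in $S$ through day $T-2$ and then moves to $E$ and to $I$. Its contribution to $F$ is

$$
(1-p_0)^{T-2}\big[1-(1-p_0)(1-p_1\mu_1)\big]\,g .
$$

Raising $\mu_1$ from $0$ to $\gamma_u$ therefore changes $F$ by $(1-p_0)^{T-1}g\,p_1\gamma_u$. This tends to $p_1\gamma_u$ as $p_0\to0$ and $g\to1$, so no smaller bound holds in terms of $p_1$ and $\gamma_u$ alone.

**Test results.** Tests taken by contacts may affect their messages in any way. However, the function $F$, both here and in the original proof, does not condition on the user's own tests. The bound would be false if it did.

To see this, suppose the user tests positive on day $T$, with false negative rate $\alpha$ and false positive rate $\beta$. Bayes' rule turns $F$ into

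$$
\frac{(1-\alpha)F}{(1-\alpha)F+\beta(1-F)} .
$$

In our example, $F\to gp_1\mu_1$ as $p_0\to0$. Take $\alpha=0.001$, $\beta=0.01$, $p_1=0.02$ and $g=\gamma_u=1/2$. The limiting posterior is $0$ at $\mu_1=0$ and exceeds $0.33$ at $\mu_1=\gamma_u$, whereas $p_1\gamma_u=0.01$.

## 6 Discussion and conclusion

The sensitivity bound behind DNA follows from two facts. The score is affine in one contact's transmission probability, and it remains a probability when that transmission is certain. The proof of Theorem 1 uses nothing about the rows $E$, $I$ and $R$ of the transition matrices except that they are probability vectors that do not depend on $y_1$. It therefore also applies to models with more disease stages or with time-varying progression rates.

Two questions lie outside this note. Section 5 shows that a score conditioned on the user's own tests needs a separate privacy analysis. The guarantee also concerns one message and one release, so it does not settle the question of composition over repeated rounds of inference raised by Romijnders et al. (2024b).

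## References

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018. arXiv:1805.06530.

E. Castillo, J. M. Gutiérrez, and A. S. Hadi. Sensitivity analysis in discrete Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 27, 1997.

H. Chan and A. Darwiche. When do numbers really matter? *Journal of Artificial Intelligence Research*, 17:265–287, 2002.

V. M. H. Coupé and L. C. van der Gaag. Practicable sensitivity analysis of Bayesian belief networks. Technical Report UU-CS-1998-10, Utrecht University, 1998.

R. Herbrich, R. Rastogi, and R. Vollgraf. CRISP: A probabilistic model for individual-level COVID-19 infection risk estimation based on contact data. arXiv:2006.04942, 2020.

H. Kaemingk. *Sensitivity analysis in Bayesian networks of the noisy-OR model and its generalisations*. MSc thesis, Utrecht University, 2021.

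J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

R. Romijnders, Y. M. Asano, C. Louizos, and M. Welling. No time to waste: Practical statistical contact tracing with few low-bit messages. *AISTATS*, 2023.

R. Romijnders, C. Louizos, Y. M. Asano, and M. Welling. Protect your score: Contact-tracing with differential privacy guarantees. *AAAI*, 2024a. arXiv:2312.11581.

R. Romijnders, C. Louizos, Y. M. Asano, and M. Welling. DNA: Differentially private Neural Augmentation for contact tracing. *ICLR Workshops*, 2024b. arXiv:2404.13381.

M. Rosen-Zvi, M. I. Jordan, and A. L. Yuille. The DLR hierarchy of approximate inference. *UAI*, 2005.
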